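# Maximal S-free convex sets and the Tverberg number

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $S\subseteq\mathbb{R}^d$ and an integer $q\ge2$, the Tverberg number $\mathrm{Tv}(S,q)$ is the least $N$ such that any $N$ points of $S$, repetitions allowed, can be split into $q$ parts whose convex hulls share a point of $S$. It is at least $h(S)(q-1)+1$, where $h(S)$ is the Helly number.

The facet number $f(S)$ measures how many facets a maximal closed convex set with no point of $S$ in its interior can have. Conforti and Di Summa proved that $h(S)\le(d+1)f(S)$ when $S$ is a nonempty proper closed subset of $\mathbb{R}^d$.

Under the same assumptions we prove that $\mathrm{Tv}(S,q)\le\max\{d+1,\,d f(S)\}(q-1)+1$ for every $q\ge2$. This contains both their theorem and Tverberg's theorem. The bound is attained for all $d$ and $q$ and for every finite value that $f(S)$ takes on such sets. We also prove a colorful Carathéodory theorem for these sets in which the optimal number of colors in $\mathbb{R}^k$ is exactly $kf(S)+1$, provided that $f(S)$ is finite.

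## 1 Introduction

Let $S$ be a nonempty subset of $\mathbb{R}^d$, let $q\ge2$ be an integer, and write $[N]=\{1,\dots,N\}$. A *Tverberg partition for $S$* of points $x_1,\dots,x_N\in S$, not necessarily distinct, is a partition $I_1,\dots,I_q$ of $[N]$ such that

$$\bigcap_{j\in[q]}\operatorname{conv}\{x_i:i\in I_j\}\cap S\neq\emptyset .$$

The *Tverberg number* of $S$ is

$$\mathrm{Tv}(S,q)=\inf\{N:\text{any } x_1,\dots,x_N\in S\text{ have a Tverberg partition for } S\text{ into } q\text{ parts}\},$$

and $\mathrm{Tv}(S,2)$ is the *Radon number*. Tverberg's theorem [20] says that $\mathrm{Tv}(\mathbb{R}^d,q)=(d+1)(q-1)+1$.

A finite family of convex sets is *critical for $S$* if its intersection misses $S$ and it is minimal with this property. The supremum of the sizes of critical families is the *Helly number* $h(S)$. The two parameters are related by the standard inequality

$$h(S)(q-1)+1\le \mathrm{Tv}(S,q), \tag{1}$$

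which for $q=2$ is due to Levi [17]. It can be strict: $h(\mathbb{Z}^2)=4$, whereas $\mathrm{Tv}(\mathbb{Z}^2,2)=6$ (see [10]).

A closed convex set is *$S$-free* if no point of $S$ lies in its interior. By Zorn's lemma, each full-dimensional $S$-free set extends to an inclusionwise maximal one. A maximal $S$-free set that is not full-dimensional is a hyperplane, and has no facets (see [9]). The *facet number* $f(S)$, introduced by Averkov [1], is the supremum of the numbers of facets of the maximal $S$-free sets, where a set that is not a polyhedron counts as $\infty$. If $S$ is a nonempty proper closed subset of $\mathbb{R}^d$, then $f(S)\ge1$.

Lovász [18] shows that $f(\mathbb{Z}^d)=2^d$. Averkov [1] proves that $f(S)\le h(S)$, with equality for discrete $S$. In the opposite direction, the main theorem of Conforti and Di Summa [9] states that every nonempty proper closed subset $S$ of $\mathbb{R}^d$ satisfies

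$$h(S)\le(d+1)f(S). \tag{2}$$

Their proof in fact gives $h(S)\le\max\{d+1,df(S)\}$.

For Tverberg numbers, the best published bound that we know of for general $S$ is

$$\mathrm{Tv}(S,q)\le d\,h(S)(q-1)+1, \tag{3}$$

due to De Loera, La Haye, Rolnick and Soberón [11, Theorem 1.4 and the discussion after it]. De Loera, Hogan, Meunier and Mustafa [10] improve on (3) for discrete subsets of the plane, for $\mathbb{Z}^3$, and for $\mathbb{Z}^p\times\mathbb{R}^n$. The Radon number of $\mathbb{Z}^p\times\mathbb{R}^n$ was studied earlier by Averkov and Weismantel [2]. Combining (3) with the argument of [9] gives, for nonempty proper closed $S$,

$$\mathrm{Tv}(S,q)\le d\cdot\max\{d+1,df(S)\}(q-1)+1. \tag{4}$$

The dimension enters (4) twice: once in passing from $f(S)$ to $h(S)$, and once in passing from $h(S)$ to $\mathrm{Tv}(S,q)$. We show that it need only enter once.

The paper is organized as follows. In Section 2 we relate $f(S)$ to the minimizers of strictly convex functions and derive a Brouwer-type theorem, which is our main tool. In Section 3 we prove that, for every nonempty proper closed subset $S$ of $\mathbb{R}^d$ and every $q\ge2$,

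$$\mathrm{Tv}(S,q)\le\max\{d+1,df(S)\}(q-1)+1. \tag{5}$$

By (1), inequality (5) for any single value of $q$ implies (2). When $S$ is a half-space, (5) is Tverberg's theorem. The bound is attained for every $d$, every $q$ and every possible finite value of $f(S)$, so it is the best bound in terms of these parameters. When $f(S)\ge2$, it says that $h(S)$ can be replaced by $f(S)$ in (3). This gains a factor of up to $d$ for closed sets, and nothing for discrete sets, where $f(S)=h(S)$.

In Section 4 we again consider nonempty proper closed sets with finite facet number. We prove a colorful Carathéodory theorem in which $f(S)$ is the exact constant for each individual such set. For $S\subseteq\mathbb{R}^p$ with $f(S)\ge2$, we also determine $\mathrm{Tv}(S\times\mathbb{R}^n,q)$ up to a factor $(n+p)/(n+1)$.

Related questions have been studied in other settings. For separable abstract convexity spaces, Cho, Holmsen, Jung and Liu [8] bound the Tverberg number by $O(vh\log h)\,q$, where $h$ is the Helly number and $v$ is the VC-dimension of the half-spaces. Colorful Carathéodory theorems with combinatorial constraints, and consequences for Tverberg partitions in $\mathbb{R}^d$, appear in [6, 7].

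## 2 Facet number and convex position

We write $\operatorname{int}$, $\operatorname{bd}$, $\operatorname{cl}$ and $\operatorname{conv}$ for interior, boundary, closure and convex hull. Norms and distances are Euclidean, and the distance to the empty set is $\infty$. We let $\Delta=\{\lambda\in\mathbb{R}^N_+:\sum_i\lambda_i=1\}$ and $\operatorname{supp}(\lambda)=\{i:\lambda_i>0\}$. When points $x_1,\dots,x_N$ are given, we put

$$x(\lambda)=\sum_{i\in[N]}\lambda_ix_i\quad(\lambda\in\Delta),\qquad C_J=\operatorname{conv}\{x_i:i\in J\}\quad(J\subseteq[N]).$$

The facet number enters our upper bounds only through the following lemma. For a related use of $S$-free sets in convex minimization, see Basu et al. [5].

**Lemma 1** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^d$ with $f(S)<\infty$. A strictly convex function $\psi:\mathbb{R}^d\to\mathbb{R}$ has at most $f(S)$ minimizers on $S$.*

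*Proof.* Since $f(S)\ge1$, we may assume that there are at least two minimizers. Let $\mu$ be the minimum value and $D=\{x:\psi(x)\le\mu\}$. Strict convexity and continuity give $\operatorname{int}(D)=\{x:\psi(x)<\mu\}$. Hence $D$ is $S$-free, and the midpoint of any two distinct minimizers lies in $\operatorname{int}(D)$.

Let $Q$ be a maximal $S$-free set containing $D$. It is a full-dimensional polyhedron with at most $f(S)$ facets. Every minimizer belongs to $Q\cap S$, and hence to a facet of $Q$. No two lie on the same facet, as their midpoint is in $\operatorname{int}(Q)$. $\square$

A finite set $T\subseteq S$ is in *$S$-convex position* if $\operatorname{conv}(T)\cap S=T$ and every point of $T$ is a vertex of $\operatorname{conv}(T)$. The next theorem is needed only for the lower bounds in Section 4. For discrete sets it follows from results of Hoffman [14] and Averkov [1].

**Theorem 2** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^d$ with $f(S)<\infty$. Then $S$ contains $f(S)$ points in $S$-convex position.*

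*Proof.* Let $f=f(S)$. Take a full-dimensional maximal $S$-free polyhedron $Q=\{x:\ell_i(x)\le0,\ i\in[f]\}$ with $f$ facets, where the $\ell_i$ are affine functions. By moving a relative interior point of each facet slightly outwards, we obtain $p_1,\dots,p_f\notin Q$ such that

$$\ell_j(p_i)<0\quad\text{and}\quad\tfrac12(p_i+p_j)\in\operatorname{int}(Q)\qquad\text{for all } i\ne j.$$

Let $D_i=\operatorname{conv}(\operatorname{int}(Q)\cup\{p_i\})$. As $\operatorname{cl}(D_i)$ properly contains $Q$, it is not $S$-free, so there is a point $s_i\in D_i\cap S$. Note that $\ell_j<0$ on $D_i$ for $j\neq i$.

The union $D=\bigcup_iD_i$ is convex. Indeed, consider a convex combination of $p_1,\dots,p_f$ and points of $\operatorname{int}(Q)$. If distinct points $p_i$ and $p_j$ have coefficients $0<\alpha\le\alpha'$, we can eliminate $p_i$ by rewriting $\alpha p_i+\alpha p_j$ as $2\alpha$ times their midpoint. Repeating this leaves at most one of $p_1,\dots,p_f$.

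Let $C=\operatorname{conv}\{s_1,\dots,s_f\}\subseteq D$ and $S_i=\{s\in S\cap C:\ell_i(s)\ge0\}$. The compact sets $S_1,\dots,S_f$ cover $S\cap C$ because $Q$ is $S$-free, and they are disjoint because $C\subseteq D$. Moreover $s_i\in S_i$.

Choose $T=\{t_1,\dots,t_f\}$ with $t_i\in S_i$ so that $\operatorname{conv}(T)$ is inclusionwise minimal. Such a choice exists: minimize the integral of the support function of $\operatorname{conv}(T)$ over the unit ball. Each $t_i$ is a vertex of $\operatorname{conv}(T)$, since $\ell_i(t_i)\ge0>\ell_i(t_j)$ for $j\ne i$. A point $s\in(\operatorname{conv}(T)\cap S)\setminus T$ would belong to some $S_i$, and replacing $t_i$ by $s$ would give a strictly smaller convex hull. Thus $T$ is in $S$-convex position. $\square$

### 2.1 A Brouwer-type theorem for closed sets

If a strictly convex function depends on a parameter, its minimizers on $S$ cannot in general be selected continuously. By Lemma 1, however, they locally form at most $f(S)$ clusters. We first give an algebraic lemma that deals with such clusters. We use standard facts about simplicial homology and cohomology over $\mathbb{Q}$; see [13].

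For a simplicial complex $K$, let $\mathcal{C}(K)$ be its augmented oriented chain complex, *graded by the number of vertices*. Thus degree $0$ is spanned by the empty simplex, denoted by $1$, and $\partial v=1$ for each vertex $v$. We identify $\mathcal{C}(\Delta)$ with the exterior algebra $\Lambda$ on generators $e_1,\dots,e_N$, in which

$$\partial(a\wedge b)=\partial a\wedge b+(-1)^{\deg a}\,a\wedge\partial b. \tag{6}$$

For $J\subseteq[N]$, let $\Lambda_J$ be the subalgebra generated by $\{e_i:i\in J\}$, and let $e_J$ be the product of these generators in increasing order. For a simplex $\sigma\subseteq\Delta$, let $J(\sigma)$ be the union of the supports of its points.

Let $\mathcal{T}$ be a triangulation of $\Delta$ and $f$ a positive integer. An *$f$-splitting* of $\mathcal{T}$ partitions the vertex set of each simplex $\sigma\in\mathcal{T}$ into at most $f$ classes, in such a way that every class of a face of $\sigma$ is contained in a class of $\sigma$. Let $K_\sigma$ consist of the faces of $\sigma$ whose vertices lie in a single class of $\sigma$. Then $K_\tau\subseteq K_\sigma$ whenever $\tau$ is a face of $\sigma$. We call $K=\bigcup_\sigma K_\sigma$ the *complex of the splitting*, and use the same letter for the union of its simplices.

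The proof below is a variant of the classical chain-level proof of Sperner's lemma. The invariant tensors that it uses are the rational chains of a symmetric join; for symmetric joins see Kallel and Karoui [15].

**Lemma 3** *Let $K$ be the complex of an $f$-splitting of a triangulation of $\Delta$, and let $k$ be a positive integer. Suppose that $\varphi:\mathcal{C}(K)\to\Lambda$ is a degree-preserving chain map such that:*

a) *$\varphi(1)=1$, and $\varphi(\tau)\in\Lambda_{J(\tau)}$ for every simplex $\tau$ of $K$;*

b) *$\varphi(\tau)=0$ whenever $\tau$ has more than $k$ vertices.*

*Then $N\le kf$.*

*Proof.* Let $\sigma$ be a nonempty simplex of the triangulation $\mathcal{T}$. The symmetric group acts on the complex $\mathcal{C}(K_\sigma)^{\otimes f}$ by permuting the factors, where exchanging adjacent factors of degrees $a$ and $b$ introduces the sign $(-1)^{ab}$. This action commutes with $\partial$. Let $\mathcal{A}_\sigma$ be the subcomplex of invariant tensors. It contains $1^{\otimes f}$, and $\mathcal{A}_\tau\subseteq\mathcal{A}_\sigma$ for every nonempty face $\tau$ of $\sigma$.

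We show that $\mathcal{A}_\sigma$ has zero homology in all degrees. The complex $K_\sigma$ is a disjoint union of at least one and at most $f$ simplices. So the homology $H$ of $\mathcal{C}(K_\sigma)$ is concentrated in degree $1$, and $\dim H\le f-1$. By the Künneth formula, $\mathcal{C}(K_\sigma)^{\otimes f}$ has homology $H^{\otimes f}$. Over $\mathbb{Q}$, taking invariants under a finite group commutes with taking homology. Since $H$ has odd degree, the invariants of $H^{\otimes f}$ are the alternating tensors. These are all zero because $\dim H<f$.

We can therefore construct a chain map $\theta:\mathcal{C}(\mathcal{T})\to\mathcal{C}(K)^{\otimes f}$ with $\theta(1)=1^{\otimes f}$ and $\theta(\sigma)\in\mathcal{A}_\sigma$, by induction on the degree. Indeed, $\theta(\partial\sigma)$ is a cycle of $\mathcal{A}_\sigma$, and we take as $\theta(\sigma)$ a chain of $\mathcal{A}_\sigma$ with this boundary.

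Let $\Theta$ be the composition

$$\Lambda\longrightarrow\mathcal{C}(\mathcal{T})\xrightarrow{\ \theta\ }\mathcal{C}(K)^{\otimes f}\xrightarrow{\ \varphi^{\otimes f}\ }\Lambda^{\otimes f}\longrightarrow\Lambda .$$

Here the first arrow is subdivision. The last is exterior multiplication, which is a chain map by (6). By a), $\Theta(1)=1$ and $\Theta(e_J)\in\Lambda_J$ for every $J$. As $\Theta$ preserves degrees, $\Theta(e_J)$ is a multiple of $e_J$. Induction on $|J|$ now shows that $\Theta(e_J)=e_J$, because for $J\neq\emptyset$ the inductive hypothesis gives

$$\partial\Theta(e_J)=\Theta(\partial e_J)=\partial e_J\neq0.$$

In particular, $\Theta$ is nonzero in degree $N$. By b), $\varphi^{\otimes f}$ vanishes in all degrees larger than $kf$. Hence $N\le kf$. $\square$

Brouwer's theorem implies that a continuous vector field $W$ on $[-1,1]^n$ with $\langle u,W(u)\rangle>0$ on the boundary has a zero. In the next theorem the field also depends on a convex combination of points of $S$, and at the zero we require this combination to be close to $S$.

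**Theorem 4** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^d$ with $f(S)<\infty$. Let $n,k$ be positive integers and $x_1,\dots,x_N\in S$, where $N>kf(S)$. Let $F_1,\dots,F_N$ be closed subsets of $B=[-1,1]^n$ such that no point lies in more than $k$ of them, and let*

$$E=\big\{(u,\lambda)\in B\times\Delta:\ \operatorname{supp}(\lambda)=\{i:u\notin F_i\}\big\}. \tag{7}$$

*Suppose that $W:E\to\mathbb{R}^n$ is continuous and that $\langle u,W(u,\lambda)\rangle>0$ whenever $u\in\operatorname{bd}(B)$. Then for every $\varepsilon>0$ there is $(u,\lambda)\in E$ such that*

$$W(u,\lambda)=0\quad\text{and}\quad\operatorname{dist}(x(\lambda),S)\le\varepsilon .$$

*Proof.* Let $f=f(S)$ and $r=\varepsilon/(2N+3)$.

**Claim 1.** *There are an $f$-splitting of a triangulation of $\Delta$, with complex $K$, and a continuous map $s:K\to\mathbb{R}^d$ such that, for all $y\in K$,*

$$\operatorname{dist}(s(y),S)\le2Nr\quad\text{and}\quad\operatorname{dist}(s(y),C_{\operatorname{supp}(y)})\le r .$$

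*Proof of claim.* For $y\in\Delta$, define

$$P_y=\operatorname{conv}\Big\{x(y)+\frac{y_i}{\max_j y_j}\,\big(x_i-x(y)\big):\ i\in[N]\Big\}.$$

This polytope depends continuously on $y$, is contained in $C_{\operatorname{supp}(y)}$, and contains at least one of $x_1,\dots,x_N$. Fix $\eta>0$ with $\eta\|x_i\|^2\le r$ for all $i$. Let $M(y)$ be the set of minimizers on $S$ of the strictly convex function

$$\psi_y(z)=\operatorname{dist}(z,P_y)+\eta\|z\|^2 .$$

Since $S$ is closed and $\psi_y$ is coercive, $M(y)\ne\emptyset$. By Lemma 1, $|M(y)|\le f$. The minimum value is at most $r$, so every $z\in M(y)$ satisfies

$$\operatorname{dist}(z,C_{\operatorname{supp}(y)})\le r\quad\text{and}\quad\|z\|^2\le r/\eta. \tag{8}$$

The function $\psi_y(z)$ is jointly continuous, so $M$ has a closed graph, and this graph is bounded by (8). Hence every $y\in\Delta$ has a neighborhood such that, for all $y'$ in it, each point of $M(y')$ is within distance $r$ of $M(y)$. Take a triangulation $\mathcal{T}$ of $\Delta$ so fine that each simplex lies in one of these neighborhoods. Choose $s(v)\in M(v)$ for every vertex $v$ of $\mathcal{T}$.

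For $\sigma\in\mathcal{T}$, join two vertices $v,v'$ of $\sigma$ if $\|s(v)-s(v')\|\le2r$, and let the classes of $\sigma$ be the connected components of this graph. The points $s(v)$, for $v$ a vertex of $\sigma$, are covered by $f$ balls of radius $r$, so there are at most $f$ classes. The graph of a face of $\sigma$ is a subgraph of the graph of $\sigma$. We have thus defined an $f$-splitting. Let $K$ be its complex, and extend $s$ affinely over each simplex of $K$.

Let $y\in K$, and let $\tau$ be the smallest simplex of $K$ containing $y$. The vertices of $\tau$ lie in one class of a simplex with at most $N$ vertices. Their images under $s$ are therefore points of $S$ at pairwise distance at most $2Nr$, which gives the first inequality. The supports of the vertices of $\tau$ are contained in $\operatorname{supp}(y)$, so the second inequality follows from (8) by convexity. $\diamond$

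By compactness there is $\delta>0$ such that no point of $B$ is at distance less than $\delta$ from more than $k$ of the sets $F_i$. Define

$$g_i(u)=\min\{1,\operatorname{dist}(u,F_i)/\delta\},\qquad A(u)=\{i\in[N]:g_i(u)=1\}.$$

Then $|A(u)|\ge N-k\ge1$, and $g_i(u)>0$ if and only if $u\notin F_i$.

**Claim 2.** *There is a continuous map $\lambda:B\times K\to\Delta$ such that, for all $(u,y)\in B\times K$,*

$$(u,\lambda(u,y))\in E\quad\text{and}\quad\|x(\lambda(u,y))-s(y)\|\le\operatorname{dist}(s(y),C_{A(u)})+2r .$$

*Proof of claim.* Fix $(u_0,y_0)\in B\times K$ and let $J=\{i:g_i(u_0)>0\}$. Choose $\lambda'\in\Delta$, with support contained in $J$, such that $x(\lambda')$ is the point of $C_J$ closest to $s(y_0)$. For $u$ near $u_0$ we have $A(u)\subseteq J\subseteq\{i:g_i(u)>0\}$. Hence all $(u,y)$ in a neighborhood of $(u_0,y_0)$ satisfy

$$\operatorname{supp}(\lambda')\subseteq\{i:g_i(u)>0\}\quad\text{and}\quad\|x(\lambda')-s(y)\|\le\operatorname{dist}(s(y),C_{A(u)})+r. \tag{9}$$

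Both conditions are convex in $\lambda'$. A partition of unity therefore gives a continuous map $\lambda':B\times K\to\Delta$ that satisfies (9) everywhere. Choose $t\in(0,1)$ with $t\cdot\operatorname{diam}(C_{[N]})\le r$. The map given by

$$\lambda_i(u,y)=(1-t)\lambda'_i(u,y)+t\,\frac{g_i(u)}{\sum_jg_j(u)}$$

has the required properties. $\diamond$

Let $w(u,y)=W(u,\lambda(u,y))$, and let $Z\subseteq B\times K$ be the zero set of $w$. It is compact and disjoint from $\operatorname{bd}(B)\times K$. If some $(u,y)\in Z$ satisfies $\operatorname{supp}(y)\subseteq A(u)$, the two claims give

$$\operatorname{dist}(x(\lambda(u,y)),S)\le3r+2Nr=\varepsilon,$$

and the theorem holds. We assume that there is no such point and construct a chain map as in Lemma 3. This will contradict $N>kf$.

For $i\in[N]$, let $\gamma_i(u,y)=y_i(1-g_i(u))$. These functions are continuous and nonnegative, and at each point at most $k$ of them are positive. By our assumption and compactness, there is $\alpha>0$ such that $\max_i\gamma_i\ge\alpha$ on $Z$.

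The products of the faces of $B$ with the simplices of $K$ form a polyhedral complex. Subdivide it into a triangulation $\mathcal{P}$ so fine that each $\gamma_i$ varies by less than $\alpha/2$ on each simplex. Give every vertex $p=(u,y)$ of $\mathcal{P}$ a label $\kappa(p)\in\operatorname{supp}(y)$ such that $\gamma_{\kappa(p)}(p)=\max_i\gamma_i(p)$. This is possible because $\gamma_i(p)=0$ for $i\notin\operatorname{supp}(y)$.

Suppose that a simplex of $\mathcal{P}$ contains a point $z\in Z$. Each of its vertices $p$ satisfies $\gamma_{\kappa(p)}(p)>\alpha/2$, and hence $\gamma_{\kappa(p)}(z)>0$. Consequently,

$$\text{a simplex of }\mathcal{P}\text{ that meets } Z\text{ carries at most } k\text{ distinct labels.} \tag{10}$$

Let $L$ be the subcomplex of $\mathcal{P}$ formed by the simplices disjoint from $Z$. It contains $\operatorname{bd}(B)\times K$. We regard $w$ as a map of pairs $(B\times K,L)\to(\mathbb{R}^n,\mathbb{R}^n\setminus\{0\})$ and pull back the orientation class in $H^n(\mathbb{R}^n,\mathbb{R}^n\setminus\{0\};\mathbb{Q})$. The result is represented by a simplicial cocycle $\omega$, defined on the $n$-dimensional simplices of $\mathcal{P}$, that vanishes on $L$.

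For a nonempty oriented simplex $\tau$ of $K$, let $[B\times\tau]$ be the fundamental chain of $B\times\tau$ in $\mathcal{P}$, with the product orientation. Let $v$ be a vertex of $K$. The straight-line homotopy from $w(\cdot,v)$ to the identity has no zero on $\operatorname{bd}(B)$. So $w(\cdot,v)$ has degree one, that is,

$$\omega([B\times v])=1. \tag{11}$$

Order the vertices of $\mathcal{P}$. For $m\ge n$, the cap product with $\omega$ is defined on a simplex with vertices $p_0<\dots<p_m$ by

$$[p_0,\dots,p_m]\frown\omega=\omega([p_0,\dots,p_n])\,[p_n,\dots,p_m].$$

Since $\omega$ is a cocycle, $\partial(c\frown\omega)=(-1)^n(\partial c)\frown\omega$ for every chain $c$ of dimension larger than $n$ [13, Section 3.3]. The labels define a chain map $\kappa_\#:\mathcal{C}(\mathcal{P})\to\Lambda$ by $\kappa_\#[p_0,\dots,p_m]=e_{\kappa(p_0)}\wedge\dots\wedge e_{\kappa(p_m)}$. Set

$$\varphi(1)=1,\qquad\varphi(\tau)=\kappa_\#\big([B\times\tau]\frown\omega\big).$$

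This defines a degree-preserving linear map $\varphi:\mathcal{C}(K)\to\Lambda$.

We check that $\varphi$ is a chain map. For a vertex $v$, (11) gives $\partial\varphi(v)=1=\varphi(\partial v)$. If $\tau$ has at least two vertices, then $\partial[B\times\tau]=c+(-1)^n[B\times\partial\tau]$, where $c$ is supported on $\operatorname{bd}(B)\times\tau\subseteq L$. As $c\frown\omega=0$, we get

$$\partial\big([B\times\tau]\frown\omega\big)=[B\times\partial\tau]\frown\omega,$$

and so $\partial\varphi(\tau)=\varphi(\partial\tau)$.

All vertices of $\mathcal{P}$ in $B\times\tau$ have labels in $J(\tau)$, so $\varphi$ satisfies condition a) of Lemma 3. A simplex of $\mathcal{P}$ contributes to $[B\times\tau]\frown\omega$ only if $\omega$ is nonzero on one of its faces, and hence only if it meets $Z$. If $\tau$ has more than $k$ vertices, (10) then shows that every term of $\varphi(\tau)$ has a repeated generator. Thus condition b) holds as well. Lemma 3 gives $N\le kf$, a contradiction. $\square$

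## 3 Bounding $\mathrm{Tv}(S,q)$ in terms of $f(S)$

We begin with the sets for which (5) is tight. Let $Q\subsetneq\mathbb{R}^d$ be a full-dimensional polyhedron with $f$ facets, and let $S=\mathbb{R}^d\setminus\operatorname{int}(Q)$. Every full-dimensional $S$-free set is contained in $Q$, so $f(S)=f$. For $d\ge2$ every positive integer $f$ occurs. For $d=1$ both possible values, $1$ and $2$, occur.

Take $d+1$ affinely independent points of $S$, each repeated $q-1$ times. A point in their convex hull has a unique representation as a convex combination of the $d+1$ points. If it were common to the convex hulls of $q$ parts, a point with positive coefficient would occur in all $q$ parts, which is impossible.

Next take $d$ affinely independent points in the relative interior of each facet of $Q$, again each repeated $q-1$ times. A point of $S$ in their convex hull lies on a facet of $Q$, and its representations can only use the $d$ points chosen on that facet. The same argument shows that there is no Tverberg partition for $S$. Therefore

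$$\mathrm{Tv}(S,q)\ge\max\{d+1,df(S)\}(q-1)+1. \tag{12}$$

We now turn to the upper bound. We apply Theorem 4 to partitions parametrized by $q$-tuples of vectors with sum zero. Such a parameter space also underlies Sarkaria's proof of Tverberg's theorem [19] and its version by Bárány and Onn [4].

Let $V\in\mathbb{R}^{N\times q}$. We say that column $j$ *wins* row $i$ if $V_{ij}>V_{il}$ for all $l\ne j$. We denote by $I_j(V)$ the set of rows won by column $j$. A row won by no column is *tied*.

**Lemma 5** *Let $D\subseteq\mathbb{R}^m$ and let $V:D\to\mathbb{R}^{N\times q}$ be Lipschitz. For almost every $c\in\mathbb{R}^{N\times q}$, each of the matrices $V(u)+c$, $u\in D$, has at most $m$ tied rows.*

*Proof.* We may assume that $m<N$. A tied row has two equal entries. Hence the matrices with at least $m+1$ tied rows lie in finitely many linear subspaces $Y$ of codimension $m+1$. Every exceptional $c$ belongs to one of the sets $Y-V(D)$. Such a set is a Lipschitz image of a subset of $\mathbb{R}^{Nq-1}$, and so has measure zero in $\mathbb{R}^{N\times q}$. $\square$

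**Remark 6** *Let $V:B\to\mathbb{R}^{N\times q}$ be continuous, where $B=[-1,1]^n$. The sets $F_i=\{u\in B:\text{row } i\text{ of }V(u)\text{ is tied}\}$ are closed. On the corresponding set $E$ in (7), define*

$$\lambda_{ij}=\begin{cases}\lambda_i&\text{if } i\in I_j(V(u)),\\ 0&\text{otherwise.}\end{cases}$$

*Then $\lambda_{ij}$ is a continuous function of $(u,\lambda)\in E$, it is positive exactly when $i\in I_j(V(u))$, and $\sum_j\lambda_{ij}=\lambda_i$.*

To check continuity, note that the winner of row $i$ is constant near any $u\notin F_i$. At a point of $E$ with $u\in F_i$ we have $\lambda_i=0$, and continuity follows from $0\le\lambda_{ij}\le\lambda_i$.

The next lemma lets us work with $d(q-1)$ parameters instead of $(d+1)(q-1)$, which is what makes the final bound sharp. Its proof combines vectors by taking coordinatewise minima of their shifts, as in the tropical convexity of Develin and Sturmfels [12]. Let

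$$U=\Big\{u=(u_1,\dots,u_q)\in(\mathbb{R}^d)^q:\ \sum_ju_j=0\Big\},\qquad k=\dim U=d(q-1).$$

We identify $U$ with $\mathbb{R}^k$ through an orthonormal basis, and let $B=[-1,1]^k\subseteq U$.

**Lemma 7** *Let $x_1,\dots,x_N\in\mathbb{R}^d$ with $N>(d+1)(q-1)$, and let $\varepsilon>0$. There are a continuous map $\beta:B\to\mathbb{R}^q$ and a matrix $c$ with entries in $(-\varepsilon,\varepsilon)$ such that, for every $u\in B$, the matrix $V(u)$ with entries*

$$V_{ij}(u)=\langle u_j,x_i\rangle+\beta_j(u)+c_{ij}$$

*has the following properties:*

a) *every column wins at least one row;*

b) *at most $k=d(q-1)$ rows are tied.*

*Proof.* Consider the matrices $V^0(u,b)$ with entries $\langle u_j,x_i\rangle+b_j+c^0_{ij}$, for $u\in U$ and $b\in\mathbb{R}^q$. The pairs $(u,b)$ with $\sum_jb_j=0$ form a space of dimension $(d+1)(q-1)<N$. By Lemma 5, we can fix $c^0$ with entries in $(-\varepsilon/2,\varepsilon/2)$ so that, for all these pairs, some row of $V^0(u,b)$ is not tied. Adding a multiple of $\mathbf{1}=(1,\dots,1)$ to $b$ changes no winner, so the same holds for every $b\in\mathbb{R}^q$. Let

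$$\Omega(u)=\{b\in\mathbb{R}^q:\text{every column of }V^0(u,b)\text{ wins some row}\}.$$

We first show that $\Omega(u)\ne\emptyset$. Take $R>2q\max_{i,j}|\langle u_j,x_i\rangle+c^0_{ij}|$ and consider the simplex $\Sigma=\{b\in\mathbb{R}^q_+:\sum_jb_j=R\}$. The relatively open sets

$$O_j=\{b\in\Sigma:I_j(V^0(u,b))\ne\emptyset\},\qquad j\in[q],$$

cover $\Sigma$. If $b\in\Sigma$ and $b_j=0$, then $b_l\ge R/q$ for some $l$, and column $l$ exceeds column $j$ in every row. Thus $O_j$ misses the facet $b_j=0$. Shrink the $O_j$ to closed sets that still cover $\Sigma$. Each face of $\Sigma$ is then covered by the sets indexed by its vertices. By the Knaster–Kuratowski–Mazurkiewicz lemma [16], the sets have a common point, and this point lies in $\Omega(u)$.

Next, $\Omega(u)$ is closed under adding multiples of $\mathbf{1}$ and under coordinatewise minima. For the latter, let $b,b'\in\Omega(u)$ and $j\in[q]$, say with $b_j\le b'_j$. Passing from $b$ to $\min\{b,b'\}$ leaves column $j$ unchanged and increases no other column. So column $j$ still wins a row.

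For fixed $b$, the set $\{u\in U:b\in\Omega(u)\}$ is open. By compactness there are $b^1,\dots,b^m$ such that the sets $G_a=\{u\in U:b^a\in\Omega(u)\}$, $a\in[m]$, cover $B$. Let $\rho_a(u)=\min\{1,\operatorname{dist}(u,U\setminus G_a)\}$ and define

$$\beta_j(u)=-\log\max_{a\in[m]}\big(\rho_a(u)\exp(-b^a_j)\big).$$

The maximum is Lipschitz and bounded away from zero on $B$, so $\beta$ is Lipschitz. Moreover, $\beta(u)$ is the coordinatewise minimum of the vectors $b^a-(\log\rho_a(u))\mathbf{1}$ over those $a$ with $u\in G_a$. Hence $\beta(u)\in\Omega(u)$.

Property a) says that $\min_j\max_i\min_{l\ne j}(V_{ij}-V_{il})>0$. For $V=V^0(u,\beta(u))$, this quantity is a positive continuous function of $u\in B$, and so is bounded away from zero. Therefore a) remains true on all of $B$ after adding any sufficiently small matrix $c^1$. By Lemma 5, applied to $u\mapsto V^0(u,\beta(u))$, we can choose such a $c^1$ with entries in $(-\varepsilon/2,\varepsilon/2)$ so that b) holds too. Take $c=c^0+c^1$. $\square$

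**Theorem 8** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^d$ with $f(S)<\infty$. Then, for every integer $q\ge2$,*

$$\mathrm{Tv}(S,q)\le\max\{d+1,\,df(S)\}(q-1)+1 .$$

*Equality holds if $S$ is the complement of the interior of a full-dimensional polyhedron $Q\subsetneq\mathbb{R}^d$.*

*Proof.* In view of (12), only the upper bound has to be proved. Let $N=\max\{d+1,df(S)\}(q-1)+1$ and $x_1,\dots,x_N\in S$. With $k=d(q-1)$, we have $N>(d+1)(q-1)$ and $N>kf(S)$.

Fix $\varepsilon>0$. Take $V$ from Lemma 7, and define $F_i$, $E$ and $\lambda_{ij}$ as in Remark 6. By Lemma 7 b), no point of $B$ lies in more than $k$ of the sets $F_i$. For $(u,\lambda)\in E$, let

$$z_j=\frac{\sum_i\lambda_{ij}x_i}{\sum_i\lambda_{ij}}\quad(j\in[q]),\qquad\bar z=\frac1q\sum_jz_j .$$

The denominators are positive by Lemma 7 a), so these points depend continuously on $(u,\lambda)$. Furthermore $z_j\in C_{I_j(V(u))}$, and $x(\lambda)$ is a convex combination of $z_1,\dots,z_q$. Define $W:E\to U$ by

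$$W(u,\lambda)=(z_1-\bar z,\dots,z_q-\bar z)+2q\varepsilon\,u .$$

We verify the boundary condition of Theorem 4. If $i\in I_j(V(u))$, then for every $l\in[q]$,

$$\langle u_j,x_i\rangle+\beta_j(u)>\langle u_l,x_i\rangle+\beta_l(u)-2\varepsilon .$$

Average this over $l$, using $\sum_lu_l=0$, and then take the convex combination over $i$ that defines $z_j$. We obtain

$$\langle u_j,z_j\rangle+\beta_j(u)>\frac1q\sum_l\beta_l(u)-2\varepsilon .$$

Summing over $j$ gives $\sum_j\langle u_j,z_j\rangle>-2q\varepsilon$. For $u\in\operatorname{bd}(B)$ we have $\|u\|\ge1$, and hence

$$\langle u,W(u,\lambda)\rangle=\sum_j\langle u_j,z_j\rangle+2q\varepsilon\|u\|^2>0 .$$

Theorem 4, with $n=k$, now gives $(u,\lambda)\in E$ such that $W(u,\lambda)=0$ and $\operatorname{dist}(x(\lambda),S)\le\varepsilon$. Since $\|u\|\le\sqrt k$, each $z_j$ is within distance $2q\varepsilon\sqrt k$ of $\bar z$, and hence so is $x(\lambda)$. We have thus found disjoint nonempty sets $I_j=I_j(V(u))$ and a point $z=x(\lambda)\in C_{[N]}$ such that

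$$\operatorname{dist}(z,S)\le\varepsilon\quad\text{and}\quad\operatorname{dist}(z,C_{I_j})\le4q\varepsilon\sqrt k\quad\text{for all } j\in[q].$$

Let $\varepsilon\to0$ along a sequence on which $(I_1,\dots,I_q)$ is constant and $z$ converges. As $S$ is closed, the limit lies in $S\cap C_{I_1}\cap\dots\cap C_{I_q}$. Adding the unused indices to $I_1$ gives a Tverberg partition for $S$. $\square$

In particular, the constant in (2) bounds the normalized Tverberg numbers, and not only the Helly number.

**Corollary 9** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^d$ with $f(S)<\infty$. Then, for every $q\ge2$,*

$$h(S)\le\frac{\mathrm{Tv}(S,q)-1}{q-1}\le\max\{d+1,df(S)\}\le(d+1)f(S).$$

*Proof.* The middle inequality is Theorem 8, and the last holds because $f(S)\ge1$. The first is (1), whose proof we recall. Let $\{D_1,\dots,D_m\}$ be critical for $S$. For each $i$, take $q-1$ copies of a point $t_i\in S\cap\bigcap_{j\ne i}D_j$. In any partition into $q$ parts, and for each $i$, some part has no copy of $t_i$, so its convex hull lies in $D_i$. A point common to all $q$ convex hulls therefore lies in $\bigcap_iD_i$, and is not in $S$. $\square$

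Theorem 8 also gives exact values for the union of the walls of a polyhedral tiling, and more generally for the following sets.

**Corollary 10** *Suppose that $\mathbb{R}^d\setminus S$ is a union of pairwise disjoint interiors of full-dimensional polyhedra. If the largest number of facets of these polyhedra is $f$, where $2\le f<\infty$, then $\mathrm{Tv}(S,q)=df(q-1)+1$ for every $q\ge2$.*

*Proof.* The interior of a full-dimensional $S$-free set is connected, so it lies in one of the polyhedra. Hence $f(S)=f$, and Theorem 8 gives the upper bound. If $Q$ is one of the polyhedra with $f$ facets, then $S\cap Q=\operatorname{bd}(Q)$. The second construction at the start of this section then gives the lower bound. $\square$

For example, the set of points of $\mathbb{R}^d$ with at least one integer coordinate has Tverberg number $2d^2(q-1)+1$.

Closedness cannot be dropped from Theorem 8: Conforti and Di Summa [9, Section 3] exhibit a set $S\subseteq\mathbb{R}^3$ with $f(S)=1$ and $h(S)=\infty$. On the other hand, $S$ and $\operatorname{cl}(S)$ have the same free sets. So the bound of Theorem 8 holds for every nonempty $S$ that is not dense, provided that the common point is only required to lie in $\operatorname{cl}(S)$.

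## 4 Colorful combinations and Cartesian products

The colorful Carathéodory theorem of Bárány [3] states the following. If $N>k$ and each of $A_1,\dots,A_N\subseteq\mathbb{R}^k$ has the origin in its convex hull, then $\sum_i\lambda_ia_i=0$ for some $a_i\in A_i$ and $\lambda\in\Delta$. We now require in addition that the same coefficients combine given points of $S$ into a point of $S$. This multiplies the threshold by exactly $f(S)$, whatever the dimension $d$ is.

**Theorem 11** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^d$ with $f(S)<\infty$, and let $k,N$ be positive integers. The following are equivalent:*

a) *$N>kf(S)$;*

b) *for all $x_1,\dots,x_N\in S$ and all $A_1,\dots,A_N\subseteq\mathbb{R}^k$ with $0\in\operatorname{conv}(A_i)$ for every $i$, there are $a_i\in A_i$ and $\lambda\in\Delta$ such that*

$$\sum_i\lambda_ia_i=0\quad\text{and}\quad\sum_i\lambda_ix_i\in S .$$

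*Proof.* Assume a). By Carathéodory's theorem, each $A_i$ contains points $a_{i1},\dots,a_{i,k+1}$, not necessarily distinct, with the origin in their convex hull. Then $\max_j\langle u,a_{ij}\rangle\ge0$ for all $u\in\mathbb{R}^k$.

Fix $\varepsilon>0$ and let $B=[-1,1]^k$. By Lemma 5, there are numbers $c_{ij}\in(-\varepsilon,\varepsilon)$ such that, for all $u\in B$, the $N\times(k+1)$ matrix $V(u)$ with entries $\langle u,a_{ij}\rangle+c_{ij}$ has at most $k$ tied rows. With the notation of Remark 6, define the continuous map

$$W(u,\lambda)=\sum_{i,j}\lambda_{ij}a_{ij}+2\varepsilon u .$$

If column $j$ wins row $i$, then $\langle u,a_{ij}\rangle>-2\varepsilon$. Hence $\langle u,W(u,\lambda)\rangle>-2\varepsilon+2\varepsilon\|u\|^2\ge0$ for $u\in\operatorname{bd}(B)$.

Take the zero $(u,\lambda)$ given by Theorem 4. Set $a_i=a_{ij}$ if column $j$ wins row $i$. If row $i$ is tied, then $\lambda_i=0$, and we set $a_i=a_{i1}$. Then

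$$\Big\|\sum_i\lambda_ia_i\Big\|\le2\varepsilon\sqrt k\quad\text{and}\quad\operatorname{dist}(x(\lambda),S)\le\varepsilon .$$

There are finitely many choices for $(a_1,\dots,a_N)$, the simplex $\Delta$ is compact and $S$ is closed. Letting $\varepsilon\to0$ along a suitable sequence proves b).

Now assume that $N\le kf(S)$. By Theorem 2 there is a set $T$ of $f(S)$ points in $S$-convex position. Assign distinct pairs $(x_i,j_i)\in T\times[k]$ to the indices $i\in[N]$. Let $A_i$ consist of the $j_i$-th unit vector of $\mathbb{R}^k$ and its negative. If $x(\lambda)\in S$, then $x(\lambda)$ is a vertex of $\operatorname{conv}(T)$, so the points $x_i$ with $i\in\operatorname{supp}(\lambda)$ all coincide. The corresponding indices $j_i$ are then distinct. Hence $\sum_i\lambda_ia_i\ne0$ for every choice of $a_i\in A_i$, and b) fails. $\square$

We finally apply Theorem 8 to the Cartesian product of a closed set with a Euclidean space.

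**Theorem 12** *Let $S$ be a nonempty proper closed subset of $\mathbb{R}^p$ with $2\le f(S)<\infty$. Then, for all $n\ge0$ and $q\ge2$,*

$$(n+1)f(S)(q-1)+1\ \le\ \mathrm{Tv}(S\times\mathbb{R}^n,q)\ \le\ (n+p)f(S)(q-1)+1 .$$

*Proof.* Let $D$ be a full-dimensional maximal $(S\times\mathbb{R}^n)$-free set. The projection of $\operatorname{int}(D)$ onto $\mathbb{R}^p$ is open, convex and disjoint from $S$, so it lies in a maximal $S$-free set $Q$. The set $Q\times\mathbb{R}^n$ is $(S\times\mathbb{R}^n)$-free and contains $D$, and hence equals $D$. Thus $f(S\times\mathbb{R}^n)\le f(S)$. Since $(n+p)f(S)\ge n+p+1$, the upper bound follows from Theorem 8.

For the lower bound, let $T$ be a set of $f(S)$ points in $S$-convex position, given by Theorem 2. Let $Y$ be a set of $n+1$ affinely independent points of $\mathbb{R}^n$, and take $q-1$ copies of each point of $T\times Y$. A point of $S\times\mathbb{R}^n$ in their convex hull projects to a vertex $t$ of $\operatorname{conv}(T)$. Its representations therefore use only the affinely independent points of $\{t\}\times Y$. As at the start of Section 3, it cannot lie in the convex hulls of $q$ disjoint parts. $\square$

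For each fixed $S$ as in Theorem 12, the ratio of the two bounds tends to $1$ as $n\to\infty$, uniformly in $q$. For $S=\mathbb{Z}^p$ the upper bound is $(n+p)2^p(q-1)+1$, for every $q\ge2$. The bound for general $p$ in [10] is $p(n+1)2^p(q-1)+1$. That paper also proves the lower bound of Theorem 12 for $S=\mathbb{Z}^p$, and determines the exact values for $p\le2$.
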